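# Source Seeking with Planar Unicycle Swarms: One Steering Gain for Arbitrarily Sharp Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acuaviva, Garcia de Marina and Jimenez steer a planar swarm of constant-speed unicycles along an ascending direction of an unknown signal. Their guarantee needs a gain that dominates the turning rate of this direction, so it depends on the signal and deteriorates without limit on narrow ridges. We prove that their controller does not need such a gain. Suppose that the signal has convex superlevel sets, the initial headings are equal, and the ascending direction is exact. Then, for every speed $u$ and every gain $k$, the centroid comes within $Cu/k$ of the source and stays there. The time needed is linear in the initial distance. The constants, which are not explicit, depend only on the condition number of the formation. Without convexity, the same accuracy holds once $k\ge Cu\chi$, where $\chi$ bounds only the concave bending of the level lines, and a condition of this form is necessary. Unequal headings require one more gain condition, which does not involve the signal. We also treat point measurements, for a swarm small enough to resolve the signal, with robots lost or added at sufficiently separated times. The mechanism is the real-valued heading error. If that error is reduced modulo $2\pi$, there is a signal with convex superlevel sets on which the swarm can escape to infinity for every gain.

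## I. Introduction

A robot swarm can locate the source of a scalar field by combining its readings into a direction along which the field increases [1], [2]. For vehicles that cannot slow down, such as fixed-wing aircraft, the remaining difficulty is to follow that direction. A narrow plume is the typical hard case. Across its ridge, the direction almost reverses within a distance that may be far smaller than the turning radius. Moreover, the sharpness of the ridge is unknown when the controller is tuned.

Acuaviva, Garcia de Marina and Jimenez [1] steer each unicycle in proportion to its heading error. They bound the turning rate of the ascending direction away from the source and choose a gain that dominates it. Consider the signal $\exp(-x^2-a^2y^2)$, a speed $u$ and a target accuracy $\epsilon$. Any argument of this kind needs a gain of order at least $ua^2/\epsilon$, and so no fixed gain is certified even for all Gaussians.

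We show that the same closed loop needs only a gain of order $u/\epsilon$, for all signals with convex superlevel sets at once. Its travel time is within a constant factor of straight flight to the source, up to an additive term of order $1/k$. These statements assume equal initial headings and, as does the unicycle theorem of [1], the exact ascending direction. For non-convex signals, we identify what the gain must dominate: the concave bending of the level lines. A plume may be arbitrarily thin, provided that it meanders gently.

The reason lies in a device that [1] introduces only to remove a discontinuity, namely letting the heading error take values in $\mathbb R$. When the swarm crosses a sharp ridge, the ascending direction makes nearly half a turn, too quickly to be followed. However, the *sense* of that half-turn tells on which side the source lies. A real-valued angle records this sense, and the heading is a running average of that angle. Averaging $\pi/2$ with $-\pi/2$ sends the swarm one way along the ridge, while averaging $\pi/2$ with $3\pi/2$ sends it the other way.

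In earlier work, gradient estimation with symmetric formations [3] was extended to general deployments in [2] and to distributed computation in [4]. Guiding-field controllers either feed forward the turning rate of the field [5] or take a gain proportional to a bound on it [1], [6, Lemma 3]. Single-vehicle methods use less sensing than a swarm. They include extremum seeking [7] and sliding-mode laws [8], [9], whose guarantees involve tuning conditions that depend on the field, and recent scan-and-move schemes [10], in which the robot stops to measure. We know of no earlier guarantee for constant-speed heading feedback whose accuracy and travel time are independent of the conditioning of the signal.

Three ideas used below come from elsewhere. Counting whole turns is the principle of the Pledge maze algorithm [11]. Our bending condition is an exterior-disc condition, as in the theory of sets of positive reach [12]. Bounding the length of a descent curve through the mean width of a convex hull goes back to Manselli and Pucci [13], and related planar bounds appear in [14]. Our main new step is a climbing lemma for the unicycle that never requires the heading error to be small.

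## II. The location problem

### A. Preliminaries and problem formulation

**Definition II.1.** A *signal* is a positive $C^1$ function $\sigma$ on $\mathbb R^2$ that tends to zero at infinity and whose gradient vanishes only at its maximum $r^*$, the *source*. We write
$$g(r)=\frac{\nabla\sigma(r)}{|\nabla\sigma(r)|},\qquad K(r)=\{q:\sigma(q)\ge\sigma(r)\}.$$

The sets $K(r)$ are compact. On a closed disc that does not contain $r^*$, the maximum of $\sigma$ is attained only on the boundary, and $g$ is the outward normal at any maximiser.

**Definition II.2.** A signal has *bending at most* $\chi\ge0$ if
$$g(r)\cdot(q-r)\ge-\tfrac{\chi}{2}|q-r|^2\qquad\text{for all } r\ne r^*,\ q\in K(r).\tag{1}$$

For $\chi>0$, this says that the open disc of radius $1/\chi$ tangent to the level line at $r$, on its lower side, misses $K(r)$. It does not limit how sharply a level line turns towards its higher side.

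*Remark II.3.* A signal with convex superlevel sets satisfies (1) with $\chi=0$. Let $\sigma_0$ be such a signal, and bend it into a plume
$$\sigma(x,y)=\sigma_0(x,y-h(x)),\qquad |h''|\le\chi.$$
Inequality (1) for $\sigma_0$ and Taylor's formula for $h$ give $\nabla\sigma(r)\cdot(q-r)\ge-\frac\chi2|\partial_y\sigma(r)|\,|q-r|^2$ for $q\in K(r)$. Hence $\sigma$ has bending at most $\chi$, however thin the plume is.

A swarm consists of robots at $r_1,\dots,r_N$, with centroid $r_c$ and offsets $x_i=r_i-r_c$. Its geometry enters through the matrix
$$P=\frac1N\sum_{i=1}^N x_ix_i^T.$$
The geometry is *non-degenerate* if $P$ is positive definite. Its *condition number* is then $\lambda_{\max}(P)/\lambda_{\min}(P)$.

**Problem II.4.** Bring the centroid of a swarm of constant-speed unicycles near $r^*$ and keep it there, using a gain that requires no bound on the sharpness of the signal.

### B. The ascending direction and its angle

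Up to a common positive factor, the measured and exact ascending directions of [1] are
$$\hat L=\frac1N\sum_{i=1}^N\sigma(r_i)x_i,\qquad L=P\,\nabla\sigma(r_c).$$
Write $m(\theta)=(\cos\theta,\sin\theta)$. An *angle* of a vector $v\neq0$ is any real number $\theta$ with $m(\theta)=v/|v|$. We study the closed loop
$$\dot r_i=u\,m(\alpha_i),\qquad \dot\alpha_i=-k(\alpha_i-\theta),\qquad |\alpha_i(0)-\theta(0)|\le\pi,\tag{2}$$
where $u,k>0$ and $\theta(t)$ is a **continuous** angle of $L$. This is the augmented system of [1], whose variable $\delta_{i,*}$ equals $\alpha_i-\theta$. It is defined while $L\ne0$.

We use the turning length, the mean heading and the initial spread of headings:
$$\ell=\frac uk,\qquad \alpha=\frac1N\sum_i\alpha_i,\qquad \Delta=\max_{i,j}|\alpha_i(0)-\alpha_j(0)|\le2\pi.$$
By (2), there are constants $a_i$ such that
$$\dot\alpha=-k(\alpha-\theta),\qquad \alpha_i-\alpha=a_ie^{-kt},\qquad |a_i|\le\Delta.\tag{3}$$

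## III. Convergence results

The results of this section are proved in the Appendix.

### A. Non-holonomic swarm

Although $\theta$ may turn arbitrarily fast, the heading error stays bounded.

**Lemma III.1.** *If $\sigma$ has bending at most $\chi$ and $\chi\ell\le1/3$, then every solution of (2) satisfies $|\alpha-\theta|\le B:=75\pi$.*

In particular, every robot turns at a rate of at most $(B+2\pi)k$. We can now state the main result.

**Theorem III.2.** *For every $\kappa\ge1$ there is a constant $C=C(\kappa)$ with the following property. Let $\sigma$ have bending at most $\chi$. Let the initial geometry be non-degenerate, with condition number at most $\kappa$, and let $r_c(0)\neq r^*$. Suppose that the gain $k>0$ satisfies*
$$k\ge Cu\chi\qquad\text{and}\qquad k\ge\frac{2u\Delta}{\sqrt{\lambda_{\min}(P(0))}}.\tag{4}$$
*Then a maximal solution of (2) exists for all $t\geq0$, unless it ends with $r_c$ exactly at the source. There is a finite time $t_0$ such that*
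$$|r_c(t)-r^*|\le C\,\frac uk$$
*for all $t\ge t_0$ at which the solution is defined. If $\chi=0$, one may take*
$$t_0=C\left(\frac{|r_c(0)-r^*|}{u}+\frac1k\right).$$

For convex superlevel sets and equal initial headings, both conditions in (4) are void, so **every positive gain works**. The second condition only prevents the formation from collapsing while the headings align.

The accuracy and the linear time bound have the right order. The centroid cannot move faster than $u$. Also, for equal headings, Lemma III.1 gives
$$\frac{d^2}{dt^2}\,\tfrac12|r_c-r^*|^2\ge u^2-Bku\,|r_c-r^*|.$$
Thus every such solution defined for all time has $\limsup|r_c-r^*|\ge\ell/B$.

### B. Perturbed and changing swarms

Theorem III.2 follows from a statement that allows velocity disturbances, errors in the direction, and changes of geometry.

**Definition III.3.** A *flight* with parameters $(\kappa,\eta,\tau,b)$ consists of locally Lipschitz functions $r,\alpha$ and a measurable function $\theta$ on an interval $I=[0,t_{\max})$, where $t_{\max}\le\infty$, with two properties.

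- **(F1)** We have $|\alpha-\theta|\le B$ and, almost everywhere, $|\dot r-u\,m(\alpha)|\le\eta u$ and $\dot\alpha=-k(\alpha-\theta)$.
- **(F2)** The interval $I$ is divided into consecutive intervals $[s_j,s_{j+1})$. Each has length at least $\tau/k$, except possibly the first and the last. Each carries a symmetric positive definite matrix $P_j$ of condition number at most $\kappa$. On every subinterval of $[s_j,s_{j+1})$ where $|r-r^*|>b$, the function $\theta$ is within $\eta$ of a continuous angle of $P_j\nabla\sigma(r)$.

Within distance $b$ of the source, the command $\theta$ need not bear any relation to the signal.

**Theorem III.4.** *For every $\kappa\ge1$ there are $\eta\in(0,1)$, $\tau$ and $C$, depending only on $\kappa$, with the following property. Let $b\ge\ell$, and let $\sigma$ have bending at most $\chi$, where $C\chi b^2\le\ell$. Then every flight with parameters $(\kappa,\eta,\tau,b)$ satisfies, for $t\in I$:*

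*(a) $\operatorname{dist}(r(t),K(r(0)))\le Cb$;*

*(b) $|r(t)-r^*|\le Cb$ whenever $t\ge C(d+\ell)^2/(u\ell)$, where $d=\operatorname{diam}K(r(0))$;*

*(c) if $\chi=0$, then $|r(t)-r^*|\le Cb$ whenever $t\ge C|r(0)-r^*|/u$.*

The tolerated error $\eta$ does not shrink as the ridges sharpen.

We apply this theorem to the following *measuring swarm*. All robots share one heading $\alpha$, and $r(t)$ is a reference point moving with them. At times at least $\tau/k$ apart, any number of robots may be removed, or added with the current heading. We require that all robots lie within distance $D$ of $r$ and that $\lambda_{\min}(P)\ge D^2/\kappa$ at all times.

This swarm obeys (2), with $\theta$ following an angle of $\hat L$ continuously. When the membership changes, $\theta$ moves to the nearest angle of the new $\hat L$. Whenever $|\alpha-\theta|\ge10\pi$, a multiple of $2\pi$ is added to $\theta$ to restore $|\alpha-\theta|\le\pi$; we call this a *reset*. At zeros of $\hat L$, any convention that keeps $|\alpha-\theta|\le10\pi$ may be used.

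**Corollary III.5.** *For every $\kappa\ge1$ there are $\tau$ and $C$, depending only on $\kappa$, with the following property. Let $\sigma$ be $C^2$, with $\|\nabla^2\sigma\|\le2M$ and bending at most $\chi$. Let $b\ge\ell$ and $C\chi b^2\le\ell$. Suppose that*
$$CMD\le|\nabla\sigma(q)|\quad\text{whenever } |q-r^*|\ge b\ \text{ and }\ \operatorname{dist}(q,K(r(0)))\le Cb.\tag{5}$$
*Then every trajectory of the measuring swarm satisfies (a)–(c). Resets occur only within distance $b+4\ell$ of the source.*

Condition (5) holds for all sufficiently small $D$. It has the same form as the condition used for freely moving robots in [2, Proposition 1]. Thus the sharpness of the signal constrains the spacing of the sensors, but it does not constrain the turning length.

## IV. Examples and limits

In the first two examples, the headings are equal and $P$ is a multiple of the identity. The centroid therefore moves as a single unicycle guided by $\nabla\sigma$.

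### A. The heading error must not be wrapped

**Proposition IV.1.** *Replace $\alpha_i-\theta$ in (2) by its representative in $(-\pi,\pi]$. There is a smooth signal with convex superlevel sets such that, for all $u,k>0$, every Filippov solution from a nonempty open set of initial states $(r_c,\alpha)$ tends to infinity.*

*Proof.* Define $s(x,y)\ge0$ by $s=y^2+x^2/(1+s^2)$, and let $\sigma=e^{-s}$. The implicit function theorem shows that $\sigma$ is smooth. Its superlevel sets are filled ellipses. Its gradient is a positive multiple of $-(h,y)$, where $h=x/(1+s^2)$. Since $|h|\le s^{-1/2}$, we have $h\to0$ as $x\to+\infty$, uniformly in $y$. These properties survive rescaling, so we may take $u=k=1$.

Fix a small $\varepsilon\in(0,0.03)$. For $x>x_0(\varepsilon)$ and $|\alpha|\le\pi/3$, the wrapped law reads
$$\dot x=\cos\alpha,\qquad \dot y=\sin\alpha,\qquad \dot\alpha=-\alpha-\tfrac\pi2\operatorname{sgn}y+\xi .$$
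Here $|\xi|\le\varepsilon$ outside the strip $|y|\le\varepsilon$, while $|\xi|\le2\pi$ and $|\dot\alpha|\le\pi$ everywhere in this region. The energy $E=1-\cos\alpha+\frac\pi2|y|$ satisfies
$$\dot E=-\alpha\sin\alpha+\xi\sin\alpha\quad\text{almost everywhere.}$$

Consider a time interval of length at most one on which $1/4\le E\le1/2$. Inside the strip, $|\dot y|\ge3/5$, so each passage lasts $O(\varepsilon)$. Between passages, $\dot y$ must reverse, which takes time at least $6/(5\pi)$. Hence $\int|\xi|=O(\varepsilon)$, and $E$ increases by at most $O(\varepsilon)$.

Suppose that the interval has length exactly one. While $|\alpha|\le1/2$, the state is outside the strip, and $\dot\alpha$ has constant sign and modulus greater than one. So $|\alpha|>1/2$ somewhere in the interval. Since $|\dot\alpha|\le\pi$, the integral of $\alpha\sin\alpha$ exceeds a positive absolute constant. For small $\varepsilon$, the energy therefore decreases over the interval.

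It follows that $E$ cannot rise from $1/4$ to $1/2$. A solution starting with $x>x_0$, $|\alpha|<\pi/3$ and $E<1/4$ thus keeps $|\alpha|<\pi/3$ and $\dot x\ge1/2$ forever. ∎

On this same signal, Theorem III.2 applies to the unwrapped law for every gain.

### B. The bending condition is necessary

**Proposition IV.2.** *For every $R\ge1$ there is a finite $\chi_R$ such that, whenever $k\le u\chi/\chi_R$, some smooth signal of bending at most $\chi$ gives (2) a periodic motion that stays at distance at least $Ru/k$ from the source.*

*Proof.* By scaling, it suffices to find a signal of finite bending for $u=k=1$. Use polar coordinates $(\rho,\varphi)$, with unit vectors $e_\rho,e_\varphi$, and put $\rho_0=2R$. Choose a smooth $2\pi$-periodic function $f_1$ with $\min f_1''=-5\rho_0$, such that $|f_1|$, $|f_1'|$ and the positive part of $f_1''$ are very small. For instance, take $f_1''$ to be a narrow negative bump plus a small constant.

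For $f=\lambda f_1$ with $0\le\lambda\le1$, traverse the curve $\rho=\rho_0e^{f(\varphi)}$ anticlockwise at unit speed. Its heading is $\alpha=\varphi+\pi/2-\arctan f'$. It solves (2) if the gradient along it has angle $\alpha+\dot\alpha=\varphi+\pi/2+\omega$, where
$$\omega=\frac{1+f'^2-f''}{\rho_0e^f(1+f'^2)^{3/2}}-\arctan f'.$$
By the choice of $f_1$, we have $\omega\ge1/(2\rho_0)$ for all $\lambda$, and $\max\omega>\pi$ for $\lambda=1$. Let $\lambda_*$ be the first value with $\max\omega=\pi$.

The integral $\int_0^{2\pi}\cot\omega\,d\varphi$ is positive at $\lambda=0$. By Fatou's lemma, it tends to $-\infty$ as $\lambda\uparrow\lambda_*$, because $1/(\pi-\omega)$ is not integrable at $\lambda_*$. So it vanishes for some $\lambda<\lambda_*$. For this $\lambda$, there is a smooth periodic $G$ with $G'=\cot\omega$. Then $-\nabla(\log\rho-G(\varphi))$ is a positive multiple of $-e_\rho+\cot\omega\,e_\varphi$, which has the required angle.

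Finally, define $s$ by $\log\rho=s+\zeta(s)G(\varphi)$. Here $\zeta$ is smooth and compactly supported, equals one near the values that $\log\rho-G$ takes on the curve, and satisfies $|\zeta'|\max|G|<1$. Put $\sigma=\exp(-e^{2s})$. This signal equals $e^{-\rho^2}$ near the origin and near infinity. Its remaining level lines form a compact smooth family of embedded closed curves. They have tubular neighbourhoods of uniform width, so the bending is finite. ∎

### C. The robust result is planar

Consider a vehicle in $\mathbb R^3$ with $\dot r=v+w$, where $|v|=u$, $|\dot v|\le\Omega$, and $w$ is a disturbance. Let it be steered by any deterministic causal law with well-defined solutions. The law may use the whole history of the vehicle's state and of a reported unit direction, but no other information about the signal.

**Proposition IV.3.** *For all $\eta,R,T>0$, there are a Gaussian signal with $|r(0)-r^*|\le R+1$, a disturbance $|w|\le\eta u$, and a continuous reported direction within angle $\eta$ of the gradient on $[0,T]$, such that $|r(T)-r^*|\ge R$.*

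*Proof.* Take $r(0)=(0,1,0)$, and report the unit vector pointing perpendicularly towards the $x$-axis. Divide time into intervals of length $\eta u/\Omega$. At the start $s$ of each, choose a unit vector $n$ orthogonal to the axis and to $v(s)$, with $n\cdot r(s)\ge0$. Apply $w=\eta u\,n$. On the rest of the interval,
$$n\cdot r(t)\ge\eta u(t-s)-\tfrac12\Omega(t-s)^2>0.$$
So the path on $[0,T]$ is compact and misses the axis.

On this path, the gradient directions of both signals $\exp(-\varepsilon(x\mp R)^2-y^2-z^2)$ converge uniformly to the reported direction as $\varepsilon\to0$. Both signals are therefore admissible for small $\varepsilon$. One of their sources is at distance at least $R$ from $r(T)$. ∎

Since $T$ is arbitrary, no such law satisfies the analogue of Theorem III.4(c) in space.

## V. Conclusions

The planar controller of [1] can find the source without tracking its guiding field closely. Its gain has to dominate the concave bending of the level lines, but not the sharpness of the ridges. With convex superlevel sets, equal initial headings and the exact direction, every gain gives accuracy of order $u/k$ in time linear in the initial distance.

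Our constants come from a compactness argument and are not design values. The measured direction still requires a swarm small enough to resolve the signal. We have not treated large changes of geometry at arbitrarily high rates. Finding explicit constants and the best admissible angular error are natural next problems.

## VI. Appendix

Throughout, we put the source at the origin and measure length in units of $\ell$ and time in units of $1/k$. Thus $u=k=1$.

### A. The heading error

**Lemma VI.1.** *Let $\chi\le1/3$, $|r(s)|\ge3$ and $s\le t\le s+1$. Suppose that on $[s,t]$ we have $|\dot r|\le1$, $\dot\alpha=\theta-\alpha$ and $|\theta-\nu|\le\pi/2$, where $\nu$ is a continuous angle of $g(r)$. Then $\delta=\alpha-\theta$ satisfies*
$$|\delta(t)|\le e^{-(t-s)}|\delta(s)|+5\pi.$$

*Proof.* Let $z$ maximise $\sigma$ on the closed disc of radius two about $r(s)$, so that $|z-r(s)|=2$. On $[s,t]$ we have $z\in K(r)$ and $1\le|z-r|\le3$. By (1), the angle between $g(r)$ and $z-r$ has cosine at least $-1/2$. Hence some continuous angle $\beta$ of $z-r$ satisfies $|\nu-\beta|\le2\pi/3$, and so $|\theta-\beta|\le7\pi/6$.

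Also $|\beta-\beta(s)|\le\pi/6$, so $|\theta-\theta(s)|\le5\pi/2$ on $[s,t]$. Variation of constants gives
$$|\alpha(t)-\theta(s)|\le e^{-(t-s)}|\delta(s)|+5\pi/2,$$
and the result follows. ∎

*Proof of Lemma III.1.* Since $L\cdot\nabla\sigma>0$ whenever $L\neq0$, we have $|\theta-\nu|<\pi/2$ for a continuous angle $\nu$ of $g(r_c)$.

First consider a time interval of any length, starting at $s$, on which $|r_c|\le3$. As above, some continuous angle $\beta$ of $-r_c$ satisfies $|\theta-\beta|\le7\pi/6$. By (3), the function $\psi=\alpha-\beta$ obeys
$$\dot\psi=(\theta-\beta)-\psi+\frac1{N|r_c|}\sum_i\sin(\psi+a_ie^{-t}).$$
When $\cos\psi=0$, the last term equals $F(e^{-t})\sin\psi/|r_c|$, where $F(z)=\frac1N\sum_i\cos(a_iz)$.

The entire function $F$ satisfies $F(0)=1$ and $|F(z)|\le e^{2\pi|z|}$. Jensen's formula on the circle of radius $e$ shows that it has at most $2\pi e<18$ zeros in the closed unit disc. So the time interval splits into at most 18 pieces on which $F(e^{-t})$ does not change sign.

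Fix one piece, and consider the levels $\psi\in\pi/2+\pi\mathbb Z$ with $|\psi|>7\pi/6$. On each side of zero, every second such level satisfies $\psi F\sin\psi\le0$ throughout the piece. At that level $\psi\dot\psi<0$, so it cannot be crossed outwards. Thus $\max\{|\psi|,7\pi/6\}$ grows by at most $2\pi$ per piece. On the whole interval,
$$|\delta|\le|\delta(s)|+36\pi+7\pi/3\le|\delta(s)|+39\pi.$$

Now divide time into cycles. In each cycle, wait until $|r_c|\ge3$, and then let one more unit of time pass. Suppose that a cycle starts with $|\delta|\le31\pi$, as the first one does. Then $|\delta|\le70\pi$ during the wait. Lemma VI.1 gives $|\delta|\le75\pi$ during the cycle, and $|\delta|\le70\pi/e+5\pi<31\pi$ at its end. Induction completes the proof. ∎

### B. Climbing without tracking

The key fact is that the vehicle cannot keep both a nearby point and a fixed direction on its uphill side for long.

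**Lemma VI.2.** *For all $\kappa,R\ge1$ there are $T,\varepsilon>0$ for which the following situation is impossible. We have a symmetric matrix $P$ with eigenvalues in $[1,\kappa]$, a point $p$ and a unit vector $v$. On $[0,T]$ we have Lipschitz functions $r,\alpha$, a continuous unit vector $g(t)$, and a continuous angle $\vartheta$ of $Pg$. They satisfy*
$$|r(0)-p|\le R,\qquad|\alpha(0)-\vartheta(0)|\le B+1,$$
$$|\dot r-m(\alpha)|\le\varepsilon,\qquad|\dot\alpha+\alpha-\vartheta|\le\varepsilon\quad\text{almost everywhere},$$
$$g\cdot v\ge-\varepsilon,\qquad g\cdot(p-r)\ge-\varepsilon\quad\text{on }[0,T].$$

*Proof.* Suppose that such data exist with $T=n$ and $\varepsilon=1/n$ for every $n$. Translate and rotate so that $p_n=0$ and $P_n^{-1}v_n$ is a positive multiple of $(1,0)$. We have $g_n=P_n^{-1}m(\vartheta_n)/|P_n^{-1}m(\vartheta_n)|$, and the denominator is at most one. So the last two conditions give
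$$\cos\vartheta_n\ge-\kappa/n,\qquad m(\vartheta_n)\cdot P_n^{-1}r_n\le1/n.\tag{6}$$
Because $\vartheta_n$ is continuous, we may subtract a common multiple of $2\pi$ from $\vartheta_n$ and $\alpha_n$ so that $|\vartheta_n|\le\pi/2+o(1)$ on all of $[0,n]$. Then $\alpha_n$ and $\dot\alpha_n$ are uniformly bounded.

Pass to a subsequence along which $P_n\to P$, $v_n\to v$, and $(r_n,\alpha_n)\to(r,\alpha)$ locally uniformly on $[0,\infty)$. Then $\dot r=m(\alpha)$. Since $v\cdot P^{-1}v>0$, we can write $v=m(\phi)$ with $|\phi|<\pi/2$.

Introduce the linear coordinates $x(q)=q\cdot(1,0)$ and $y(q)=q\cdot m(\phi+\pi/2)$. The vectors $v$ and $(0,1)$ are orthogonal for $P^{-1}$, and $y(v)=x((0,1))=0$. Hence there are $\mu_1,\mu_2>0$ with
$$q\cdot P^{-1}q'=\mu_1x(q)x(q')+\mu_2y(q)y(q').$$
Along the limit trajectory, $\dot x=\cos\alpha$ and $\dot y=\sin(\alpha-\phi)$.

Let $\Theta(t)$ be the nonempty set of limit points of $\vartheta_n(t)$. By (6), every $s\in\Theta(t)$ satisfies
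$$|s|\le\pi/2,\qquad\mu_1x(t)\cos s+\mu_2y(t)\sin(s-\phi)\le0.\tag{7}$$
Variation of constants for $\alpha_n$ and Fatou's lemma give the implication
$$\Theta(t)\subset[a,a']\text{ for all large }t\ \Longrightarrow\ \operatorname{dist}(\alpha(t),[a,a'])=O(e^{-t}).\tag{8}$$
Both facts remain valid along any further subsequence. They show that $\dot x\ge-O(e^{-t})$, so $x(t)$ has a limit in $(-\infty,+\infty]$.

*Case 1: the limit is finite.* Since $\dot x=\cos\alpha$ is Lipschitz, Barbalat's lemma gives $\cos\alpha\to0$. Hence $\alpha$ tends to $\pi/2$ or to $-\pi/2$. After reflecting in the horizontal axis if necessary, $\alpha\to\pi/2$. Then $\dot y\to\cos\phi>0$, so $y\to+\infty$ while $x$ stays bounded.

Fix $s_1\in(\phi,\pi/2)$. The function $\sin(s-\phi)$ has a positive minimum on $[s_1,\pi/2]$. Thus (7) forces $\Theta(t)\subset[-\pi/2,s_1]$ for large $t$. By (8), this contradicts $\alpha\to\pi/2$.

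*Case 2: $x\to+\infty$.* Choose $t_1$ such that $x\ge1$ for $t\ge t_1$. On every interval $[t_1,t_2]$,
$$m(\phi)\cdot P_n^{-1}r_n\longrightarrow\mu_1x\cos\phi\ge\mu_1\cos\phi>0$$
uniformly. By (6), for large $n$ the function $\vartheta_n$ never equals $\phi$ on that interval. By continuity, it stays on one side of $\phi$. After passing to a subsequence and possibly reflecting, we may assume that $\vartheta_n(t_1)<\phi$ for all $n$. Consequently $\Theta(t)\subset[-\pi/2,\phi]$ for all $t\ge t_1$, and (7) excludes the endpoint $\phi$.

For $s\in\Theta(t)$ we therefore have $\sin(\phi-s)>0$ and
$$\mu_2y\sin(\phi-s)\ge\mu_1x\cos s\ge0.\tag{9}$$
In particular, $y\ge0$. By (8), $\dot y\le O(e^{-t})$, so $y$ is bounded. Since $x\to\infty$, inequality (9) now forces $\sup\Theta(t)\to-\pi/2$. Applying (8) again gives $\alpha\to-\pi/2$. Then $\dot y\to-\cos\phi<0$, which contradicts $y\ge0$. ∎

It follows that a flight reaches the best level near its position within a bounded time.

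**Lemma VI.3 (climbing).** *For every $\kappa\geq1$ there are $\eta\in(0,1)$, positive $T,\tau,\chi_0$, and $H>2T+1$ with the following property. Let $\chi\le\chi_0$ and $b\ge1$. If a flight with parameters $(\kappa,\eta,\tau,b)$ is defined on $[s,s+T]$ and $|r(s)|\ge b+H$, then*
$$\max_{s\le t\le s+T}\sigma(r(t))\ge\max_{|q-r(s)|\le1}\sigma(q).$$

*Proof.* Take $(T_1,\varepsilon_1)$ from Lemma VI.2 for $R=1$, and $(T_2,\varepsilon_2)$ for $R=1+2T_1$. Set
$$T=\tau=T_1+T_2,\qquad\eta=\min\{\varepsilon_1,\varepsilon_2,\tfrac12\},\qquad H=1+\frac{4T}{\eta},\qquad\chi_0=\frac{\eta}{4H^2}.$$
Let $p$ and $z$ maximise $\sigma$ on the closed discs about $r(s)$ of radii $1$ and $H$, respectively. Then $v=(z-r(s))/H$ is a unit vector, and $\sigma(z)\ge\sigma(p)$.

Suppose that $\sigma(r(t))<\sigma(p)$ throughout $[s,s+T]$. On this interval $|r-r(s)|\le2T$, so $|r|>b$, $|p-r|\le H$ and $|z-r|\le2H$. Applying (1) to $p$ and to $z$ gives
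$$g(r)\cdot(p-r)\ge-\tfrac12\chi H^2\ge-\eta,\qquad g(r)\cdot v\ge-\frac{2T}H-2\chi H\ge-\eta.$$

If no switching time of (F2) lies in $(s,s+T_1]$, this contradicts Lemma VI.2 on $[s,s+T_1]$, after rescaling the matrix. Otherwise, let $s'$ be such a switching time. The matrix is constant on $[s',s'+T_2]$, because $\tau>T_2$. Since $|r(s')-p|\le1+2T_1$, we contradict Lemma VI.2 on that interval. ∎

### C. From local climbing to global progress

The next lemma is purely geometric. Its second step adapts the mean-width argument of [13]. Its third step bounds the size of the whole sequence in terms of the initial distance alone.

**Lemma VI.4.** *For every $A\ge1$ there is $C_1=C_1(A)$ with the following property. Given $w_0,\dots,w_J\in\mathbb R^2$, put*
$$Q_j=\operatorname{conv}\{0,w_j,\dots,w_J\},\qquad Q_{J+1}=\{0\},\qquad f_j(n)=\min_{q\in Q_{j+1}}n\cdot(w_j-q).$$
*Suppose that there are unit vectors $n_0,\dots,n_J$ such that:*

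*(i) $f_j(n_j)\ge1/2$ for all $j\le J$;*

*(ii) for $j<J$, we have $|w_{j+1}-w_j|\le A$, and $n_j,n_{j+1}$ lie in a connected set of unit vectors on which $f_j\ge-A$.*

*Then $J+1\le C_1|w_0|$.*

*Proof.* Each $f_j$ is concave and positively homogeneous. So the unit vectors with $f_j\ge0$ form an arc $\mathcal N_j$ containing $n_j$. Put
$$a=\frac1{2A},\qquad\gamma=\arctan\frac{a\sin a}{1+a\cos a}.$$

*Step 1: every $\mathcal N_j$ has length at least $\gamma$.* The arc $\mathcal N_J$ has length $\pi$. Let $j<J$. For $n\in\mathcal N_{j+1}$, the point $w_{j+1}$ maximises $n\cdot q$ over $Q_{j+1}$. Hence
$$f_j(n)=n\cdot(w_j-w_{j+1})\ge-A.$$
Also, $n_j\cdot(w_j-w_{j+1})\ge1/2$ by (i). If all of $\mathcal N_{j+1}$ is within angle $a$ of $n_j$, then $f_j\ge1/2-aA=0$ on it. In that case $\mathcal N_{j+1}\subset\mathcal N_j$.

Otherwise, consider the union of $\mathcal N_{j+1}$ with the set in (ii). It is connected, so it contains a vector $n$ at angle exactly $a$ from $n_j$, and $f_j(n)\ge-A$. Then $f_j(n_j+an)\ge1/2-aA=0$. The vector $n_j+an$ makes angle $\gamma$ with $n_j$. In both cases, downward induction gives the claim.

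*Step 2: every block of indices makes linear progress.* Let $h_j$ be the support function of $Q_j$. Then $h_j-h_{j+1}=\max\{f_j,0\}$. The arc $\mathcal N_j$ extends at least $\gamma/2$ on one side of $n_j$. At angle $s\in[0,\gamma/2]$ from $n_j$ on that side, concavity and homogeneity give
$$f_j\ge\frac{\sin(\gamma/2-s)}{2\sin(\gamma/2)}.$$
So the integral of $h_j-h_{j+1}$ over the unit circle is at least $\frac12\tan(\gamma/4)\ge\gamma/8$. On the other hand, $h_i-h_j\le\max_{i\le l<j}\operatorname{dist}(w_l,Q_j)$ on the circle. With $c=\gamma/(16\pi)$, we obtain
$$\max_{i\le l<j}\operatorname{dist}(w_l,Q_j)\ge c\,(j-i)\qquad(0\le i<j\le J+1).\tag{10}$$
In particular, $J+1\le\max_l|w_l|/c$.

*Step 3: the sequence cannot wander far.* Put $R_p=2^p(|w_0|+2A)$. Consider the integers $p\ge0$ with $R_{p+1}<\max_l|w_l|$. Let $j_p$ be the first index with $|w_{j_p}|>R_{p+1}$. Let $i_p$ be the least index such that $|w_l|>R_p$ for all $i_p\le l\le j_p$.

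Then $|w_{i_p}|\le R_p+A$, so $j_p-i_p\ge R_p/(2A)$. By (10), there is a point $v_p$ of the sequence, with index in $[i_p,j_p)$, such that
$$R_p<|v_p|\le R_{p+1},\qquad\operatorname{dist}(v_p,Q_{j_p})\ge\frac{c\,|v_p|}{4A}.$$

If $p'>p$, then $|v_{p'}|>R_{p+1}$, so $v_{p'}$ has index at least $j_p$. Hence $Q_{j_p}$ contains the segment $[0,v_{p'}]$, and with it the point $|v_p|\,v_{p'}/|v_{p'}|$. The unit vectors $v_p/|v_p|$ are therefore pairwise at distance at least $c/(4A)$. There can be at most $8\pi A/c$ of them, so
$$\max_l|w_l|\le2^{1+8\pi A/c}\,(|w_0|+2A).$$
Finally, $|w_0|\ge1/2$ by (i). Combining this with Step 2 proves the lemma. ∎

### D. Proofs of the convergence results

*Proof of Theorem III.4.* Take the constants of Lemma VI.3, and put $b'=b+H$, $A=2T+2$ and $C_1=C_1(A)$. We have $b\ge1$ and $C\chi b^2\le1$, so $\chi\le\chi_0$ once $C$ is large.

*Waypoints.* From any starting time $s$, define times $t_j$ and waypoints $w_j=r(t_j)$, beginning with $t_0=s$. Call $w_j$ *active* if $|w_j|\ge b'$. For an active waypoint, let $p_j$ maximise $\sigma$ on the closed unit disc about $w_j$. If also $t_j+T\in I$, let $t_{j+1}$ be the first later time at which $\sigma(r)=\sigma(p_j)$. Lemma VI.3 gives $t_{j+1}\le t_j+T$.

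The construction stops at an inactive waypoint, or when $t_j+T\notin I$. If it produces at most $n$ active waypoints, then by time $s+nT$ the flight has either entered the disc $|r|<b'$ or ended.

*Reaching the disc.* For $l>j$ we have $\sigma(w_l)\ge\sigma(p_j)$, so $|w_l-w_j|\ge1$. With $s=0$, all waypoints lie in $K(r(0))$. Comparing the areas of the disjoint discs of radius $1/2$ about them shows that there are at most $(2d+1)^2$. So the flight enters the disc, or ends, by time $T(2d+1)^2$. Until then it stays within distance $2T$ of $K(r(0))$.

*A linear bound.* We claim that active waypoints $w_0,\dots,w_J$ satisfy
$$\chi\big(|w_0|+A(J+1)\big)^2\le\tfrac14\quad\Longrightarrow\quad J+1\le C_1|w_0|.\tag{11}$$
All points used below lie within distance $|w_0|+A(J+1)$ of the origin. Under the hypothesis of (11), inequality (1) therefore gives
$$g(y)\cdot(q-y)\ge-\tfrac12\qquad\text{whenever } y\neq0,\ \sigma(q)\ge\sigma(y).\tag{12}$$

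We check the conditions of Lemma VI.4 with $n_j=-g(p_j)=w_j-p_j$. For $q\in\{0,w_{j+1},\dots,w_J\}$,
$$n_j\cdot(w_j-q)=1+g(p_j)\cdot(q-p_j)\ge\tfrac12.$$
This is (i).

For (ii), first note that $|w_{j+1}-w_j|\le2T$. Let $y$ run along the segment from $p_j$ to $w_j$, then along the flight to $w_{j+1}$, and then along the segment to $p_{j+1}$. On this path, $|y-w_j|\le2T+1<b'$, so $y\ne0$. Moreover, $\sigma(y)\le\sigma(p_{j+1})$. The vectors $n=-g(y)$ form a connected set containing $n_j$ and $n_{j+1}$. For $q\in\{0,w_{j+2},\dots,w_J\}$, inequality (12) gives
$$n\cdot(w_j-q)=n\cdot(w_j-y)+g(y)\cdot(q-y)\ge-(2T+1)-\tfrac12\ge-A.$$
The same bound is immediate for $q=w_{j+1}$. This proves (ii), and hence (11).

If $\chi=0$, it follows that the flight enters the disc, or ends, by time $TC_1|r(0)|$.

*Staying near the source.* Start the construction at any time when $|r|=b'$. Suppose that it produces active waypoints $w_0,\dots,w_J$ with $J=\lfloor C_1b'\rfloor$. Then $|w_0|+A(J+1)\le C_2b$, where $C_2$ depends only on $\kappa$. If $C\ge4C_2^2$, this contradicts (11).

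Hence each excursion from the disc lasts at most $TC_1b'$. After its first entry, the flight therefore satisfies
$$|r|\le(1+2TC_1)\,b'\le(1+2TC_1)(1+H)\,b.$$
Since $0\in K(r(0))$, statements (a)–(c) follow for large $C$. ∎

*Proof of Theorem III.2.* Let $S=N^{-1/2}[x_1\ \cdots\ x_N]$, so that $P=SS^T$, and put $\lambda=\lambda_{\min}(P(0))$. As in [1], the decay of the heading differences gives $|\dot x_i|\le\Delta e^{-t}$. By (4),
$$\|S(t)-S(s)\|\le\Delta e^{-s}\le\tfrac12\sqrt\lambda\,e^{-s}\qquad(t\ge s\geq 0).$$
Thus the singular values of $S$ stay in $[\frac12\sqrt\lambda,\frac32\sqrt{\kappa\lambda}]$. The geometry remains non-degenerate, with condition number at most $9\kappa$.

If a solution ends at a finite time, the positions have limits there. Unless the limit of $r_c$ is the source, the limit of $L$ is nonzero, and Peano's theorem extends the solution. This proves the assertion about existence.

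Take $\eta$ and $\tau$ from Theorem III.4 for $9\kappa$. Choose $t_1=t_1(\kappa)$ with $2\pi e^{-t_1}\le\eta$ and $6\sqrt\kappa\,e^{-t_1}\le\sin\eta$. For $t\ge t_1$, equation (3) gives $|\dot r_c-m(\alpha)|\le\eta$. We also have
$$\|P(t)-P(t_1)\|\le\tfrac32\sqrt\kappa\,\lambda\,e^{-t_1}\le\lambda_{\min}(P(t_1))\sin\eta.$$
So $\theta$ is within $\eta$ of a continuous angle of $P(t_1)\nabla\sigma(r_c)$. For $C\geq3$, Lemma III.1 gives $|\alpha-\theta|\le B$.

From time $t_1$ on, $(r_c,\alpha,\theta)$ is therefore a flight with parameters $(9\kappa,\eta,\tau,1)$ and a single matrix. Parts (b) and (c) of Theorem III.4, together with $|r_c(t_1)|\le|r_c(0)|+t_1$, complete the proof. ∎

*Proof of Corollary III.5.* Let $\eta,\tau,C'$ be the constants of Theorem III.4. Take $C>\max\{25C',3\}$ so large that $\kappa/C<\min\{\sin\eta,1/\kappa\}$.

We have $\frac1N\sum|x_i|^2\le\frac1N\sum|r_i-r|^2\le D^2$, so $P$ has condition number at most $\kappa$. It is constant between changes of membership. Taylor's formula at $r$ and the identity $\sum x_i=0$ give
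$$|\hat L-P\nabla\sigma(r)|\le MD^2\cdot\frac1N\sum_i|x_i|\le MD^3.$$

Consider the trajectory before the first time, if any, at which $\operatorname{dist}(r,K(r(0)))=Cb$. Wherever $|r|\ge b$, condition (5) shows that $\hat L$ is nonzero and makes an angle of at most $\arcsin(\kappa/C)<\eta$ with $P\nabla\sigma$. The latter vector makes an angle of at most $\arccos(1/\kappa)$ with $\nabla\sigma$. So the angle between $\hat L$ and $\nabla\sigma$ is less than $\pi/2$.

Between resets in this region, we therefore have $|\theta-\nu|<\pi/2$ for a continuous angle $\nu$ of $g(r)$. This persists at a change of membership. Indeed, the new angle within $\pi/2$ of $\nu$ differs from the old one by less than $\pi$, so it is the nearest one.

Suppose that $|r(t)|>b+4$. If $[t-1,t)$ contains a reset or the initial time, Lemma VI.1 gives $|\delta|\le6\pi$ from then until $t$. Otherwise it gives $|\delta(t)|\le10\pi/e+5\pi<10\pi$. In neither case does a reset occur at $t$.

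The trajectory is thus a flight with parameters $(\kappa,\eta,\tau,5b)$, and $C'\chi(5b)^2\le1$. By Theorem III.4(a), it stays within distance $5C'b<Cb$ of $K(r(0))$. So the distance $Cb$ is never reached, and Theorem III.4 applies to the whole trajectory. ∎
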